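# Sums of Quasi-Concave Objectives: Unique Decomposition and Dominance Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

It is shown that in two or more variables a sum of quasi-concave objectives typically determines its terms. For a residual set of systems of continuous quasi-concave functions on a convex body, a positively weighted sum of $r\ge2$ of them has only one expression as a sum of at most $r$ quasi-concave functions, apart from order and additive constants. For a dense class of continuously differentiable systems the same holds, up to a common factor, even if the sum is known only up to a continuous strictly increasing transformation. For this class, limits are derived on optimality tests that group objectives, and on the reduction of objectives under polyhedral dominance cones. An explicit example is given for every number of objectives.

## 1. Introduction

Charnes, Huang, Rousseau, Sun and Wei [6] studied multi-objective programs with quasi-concave objectives under the dominance cones of Yu [14]. Because quasi-concavity is lost under addition, their Theorems 3.1 and 3.6 partition the objectives into groups with quasi-concave sums. Conditions of Arrow–Enthoven type [2] are then imposed on each group. One may try to improve this method by splitting the weighted sum into entirely new quasi-concave terms, perhaps after an increasing transformation. We ask how much freedom there is to do so.

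Earlier work on such sums concerns mainly other questions. Debreu and Koopmans [9] and Crouzeix and Lindberg [7] determined when a sum in separate variables is quasi-convex, and Ararat, Bilir and Mastrogiacomo [1] extended their theory to topological vector spaces. Zaffaroni [15] studied which functions are sums of quasi-convex functions. The uniqueness theorems known to us restrict the level surfaces of the terms in advance. In Debreu's theorem on additive utility [8] the terms depend on prescribed, independent factors. In web geometry [3], and in the superposition problem of Vitushkin and Henkin [13], the level surfaces are fixed. Buhmann and Pinkus [5] allow unknown directions, but each term must be constant on parallel hyperplanes. In our problem the competing terms may have arbitrary convex upper level sets and may be discontinuous.

In the present paper we show that, with at least two variables, there is typically no freedom unless the number of terms is increased. For a residual set of continuous quasi-concave systems, the given decomposition of every weighted sum is the unique shortest one, on every open convex subset of the domain (Theorem 3.4). For a dense class of $C^1$ systems, uniqueness survives continuous strictly increasing transformations of the sum (Theorems 3.2 and 3.3). In economic terms, a single utilitarian ranking then determines the least number of individuals with continuous quasi-concave utilities who could produce it. It also determines their weighted utilities, up to origins and a common unit. For the same class, Section 4 shows that further terms do not rescue the grouping method, and gives a lower bound on the number of objectives needed to reproduce a dominance relation.

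Several tools are classical. Oscillatory integrals over convex sets are treated by the divergence theorem, as in Herz [10]. Locating singularities by direction is the idea of the wave front set [11]. Lemma 3.1 uses Abel's method of differentiating a functional equation (see [3]), and Theorem 3.3 includes an approximation of the kind given by Kannai [12].

## 2. Oscillation and Level Sets of Quasi-Concave Functions

In this section we show that a quasi-concave function which everywhere oscillates strongly across a family of surfaces must have those surfaces as its level surfaces.

Throughout, $n\ge2$, $U\subset E^n$ is nonempty, open and convex, balls are open, and "smooth" means $C^\infty$. A real-valued function $g$ is quasi-concave if its *level sets* $\{g\ge t\}$ are convex. A convex set is *solid* if it has interior points. Non-solid convex sets and boundaries of convex sets have measure zero.

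A differentiable function $u$ is *strictly pseudo-concave* if
$$y\ne x,\quad u(y)\ge u(x)\quad\Longrightarrow\quad \nabla u(x)\cdot(y-x)>0 .$$
Such a function is strictly quasi-concave and has at most one critical point.

**Lemma 2.1:**

(i) If $g$ is quasi-concave, $y$ lies between $x$ and $z$, and $g(y)<g(x)$, then $g(z)\le g(y)$.

(ii) Let $g_1,\dots,g_k$ be quasi-concave on $U$ with continuous sum. Then each $g_i$ is locally bounded. If $(g_1,\dots,g_k)$ agrees on a dense set with a continuous $(h_1,\dots,h_k)$, then it agrees everywhere.

**Proof:** Part (i) is immediate. For (ii), every point is interior to arbitrarily small simplices with vertices in a given dense set, and on a simplex $g_i$ is at least its least vertex value. Thus all $g_i$ are locally bounded below, and hence also above. In the last assertion the same argument gives $g_i\ge h_i$, while $\sum g_i=\sum h_i$ by continuity. Q.E.D.

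**Definition 2.1:** Let $e$ be a unit vector. A quasi-concave function is *$(e,\varepsilon)$-flat* on a ball $B$ if each level set meeting $B$ is solid, and its outer normals at boundary points in $B$ make an angle at most $\arctan\varepsilon$ with $e$.

**Lemma 2.2:** Let $g$ be quasi-concave on $U$ and $0<\varepsilon<1$. Every ball in $U$ contains a ball on which $g$ is $(e,\varepsilon)$-flat for some $e$.

**Proof:** Let the given ball be $B(0,2\rho)$. By separation, each level set not containing $B(0,\rho)$ lies in a half-space $\{e\cdot x\le\rho\}$ with $|e|=1$. The sets of suitable $e$ are compact and nested, so one $e$ serves for all these level sets.

Put $\eta=\varepsilon^2/24$ and $B=B((1+2\eta)\rho e,\eta\rho)$. This ball misses the half-space, so a level set meeting it contains $B(0,\rho)$. An outer unit normal $\nu$ at a boundary point $x\in B$ therefore satisfies $\nu\cdot x\ge\rho$. Hence $\nu\cdot e\ge(1-\eta)/(1+2\eta)\ge1-3\eta$, and the tangent of the angle is at most $\sqrt{6\eta}/(1-3\eta)\le\varepsilon$. Q.E.D.

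In the rest of this section, $u$ is smooth and has no critical points on the ball $B\subset U$.

**Definition 2.2:** A locally bounded measurable function $g$ is *quiet for $u$* on $B$ if, for every $\chi\in C_c^\infty(B)$,
$$\int g\,\chi\,\exp(\mathrm i\lambda u)\,dx=O(\lambda^{-2})\qquad(\lambda\to\infty).$$

Constants are quiet, by integration by parts. Finite sums of quiet functions are quiet.

**Lemma 2.3:** Let the quasi-concave function $g$ be bounded and $(e,\varepsilon)$-flat on $B$. If the component of $\nabla u$ orthogonal to $e$ has length at least $2\varepsilon|\nabla u|$ throughout $B$, then $g$ is quiet for $u$ on $B$.

**Proof:** Write $x=(x',x_n)$ with $x_n=e\cdot x$, and put $w=\exp(\mathrm i\lambda u)$. If $|g|\le M$, then $g=-M+\int_{-M}^M1_{\{g\ge t\}}\,dt$. So it suffices to prove $\int_C\chi w=O(\lambda^{-2})$ uniformly over the level sets $C$.

Within $B$, each $C$ differs by a null set from a set $H=\{x_n<h(x')\}$, where $h$ is concave on $E^{n-1}$ with Lipschitz constant $\varepsilon$. If $\partial C$ misses $B$, take $h$ constant. Otherwise take the infimum of the affine functions whose graphs support $C$ at points of $B$. By mollification we may suppose $h$ smooth, provided our bounds do not depend on $h$.

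With $Y=\nabla u/|\nabla u|^2$, the divergence theorem gives
$$\mathrm i\lambda\int_H\chi w=\int_{\partial H}\chi\,(Y\cdot\nu)\,w\,dS-\int_H\operatorname{div}(\chi Y)\,w. \tag{2.1}$$
Thus $\int_H\chi w=O(\lambda^{-1})$. Applying this with $\operatorname{div}(\chi Y)$ in place of $\chi$, we see that the last term of (2.1) is $O(\lambda^{-1})$.

The boundary term is $\int b\exp(\mathrm i\lambda\Theta)\,dx'$, where $\Theta(x')=u(x',h(x'))$ and $b=\chi(Y_n-Y'\cdot\nabla h)$. On the support of $b$,
$$|\nabla\Theta|\ge|\nabla'u|-\varepsilon|\partial_nu|\ge\varepsilon|\nabla u| .$$
One integration by parts bounds the boundary term by
$$\lambda^{-1}\int\left|\operatorname{div}\frac{b\,\nabla\Theta}{|\nabla\Theta|^2}\right|dx'\le A\lambda^{-1}\int_{B'}\big(1+\|\nabla^2h\|\big)\,dx',$$
where $B'$ is the projection of $B$ and $A$ is independent of $h$. Concavity gives $\|\nabla^2h\|\le-\Delta h$, and $\int_{B'}(-\Delta h)\le\varepsilon\operatorname{area}(\partial B')$. So the right side of (2.1) is $O(\lambda^{-1})$ uniformly. Q.E.D.

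**Definition 2.3:** A quasi-concave $g$ is *tangent to $u$* on $B$ if the following holds for every ball $B'\subset B$ and every $\delta>0$. Some solid level set has a boundary point $y\in B'$, and an outer normal there, whose line makes an angle at most $\delta$ with the line of $\nabla u(y)$.

We say that $g$ *follows $u$* on a set if $u(x)<u(y)$ implies $g(x)<g(y)$ for $x,y$ in that set.

**Lemma 2.4:** Let $g$ be quasi-concave on $U$ and bounded on $B$.

(i) If $g$ is quiet for $u$ on no ball in $B$, then $g$ is tangent to $u$ on $B$.

(ii) If $g$ is tangent to $u$ on $B$ and $u$ is strictly pseudo-concave, then every point of $B$ has a neighborhood on which $g$ follows $u$. There $g=\theta(u)$ almost everywhere, for some increasing $\theta$.

**Proof:** (i) Let $\varepsilon<1/2$. Shrink $B'$ so that the direction of $\nabla u$ varies by an angle at most $\varepsilon$, and then, by Lemma 2.2, so that $g$ is $(e,\varepsilon)$-flat. By Lemma 2.3 the lines of $e$ and $\nabla u$ make an angle less than $\arcsin2\varepsilon$ somewhere in $B'$.

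Since $g$ is not quiet, it is not almost everywhere constant on $B'$. So some solid level set has a boundary point there. The angle in Definition 2.3 is at most $\arctan\varepsilon+\arcsin2\varepsilon+\varepsilon$, which is arbitrarily small.

(ii) Let $C$ be a solid level set and $x\in\partial C\cap B$. Apply Definition 2.3, with $\delta\to0$, to balls that miss $\overline C$ and shrink to $x$. The level sets so obtained contain $C$, since level sets are nested. In the limit, the hyperplane through $x$ orthogonal to $\nabla u(x)$ supports $C$.

Locally $\partial C$ is a Lipschitz graph, and its tangent plane, where it exists, is its only supporting hyperplane. Hence $u$ is locally constant on $\partial C\cap B$, and near $x$ the hypersurfaces $\partial C$ and $\{u=u(x)\}$ coincide. They contain points $y\ne x$, and these satisfy $\nabla u(x)\cdot(y-x)>0$. So $C$ lies on the side to which $\nabla u(x)$ points, and $\overline C=\{u\ge u(x)\}$ near $x$.

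Now let $N\subset B$ be an open box in local coordinates whose first coordinate is $u$. The set $\partial C$ meets each slice $\{u=s\}\cap N$ in an open and closed subset, so $\partial C\cap N$ is a union of slices. As $u$ increases, $C$ is entered at every such slice and never left. Thus there is at most one such slice.

Let $x,y\in N$ with $u(x)<u(y)$. By tangency some solid level set has a boundary slice strictly between them. It contains $y$ but not $x$, so $g(x)<g(y)$.

Finally, let $\theta$ be the restriction of $g$ to one coordinate line of $u$. Then $g=\theta(s)$ on the slice $\{u=s\}$ whenever $\theta$ is continuous at $s$. Q.E.D.

## 3. Rigid Systems of Objectives

Let $D\subset E^n$ be compact, convex and solid, and let $L=\{1,\dots,\ell\}$ with $\ell\ge2$. Let $Q$ be the set of continuous quasi-concave functions on $D$. It is complete in the uniform metric.

**Definition 3.1:** Let $f\in Q^\ell$. Let $J\subset L$ have at least two elements, and let $F=\sum_{j\in J}p_jf_j$ with all $p_j>0$. A *representation* on $U\subset D$ is an identity
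$$g_1+\dots+g_k=\psi(F)\quad\text{on }U, \tag{3.1}$$
where the $g_i$ are quasi-concave and $\psi$ is continuous and strictly increasing. It is *exact* if $\psi$ is the identity. It is *trivial* if $k=|J|$ and
$$g_i=\alpha\,p_{\sigma(i)}f_{\sigma(i)}+c_i\qquad(i=1,\dots,k) \tag{3.2}$$
for some bijection $\sigma$ onto $J$, some $\alpha>0$ and constants $c_i$.

**Definition 3.2:** The system $f$ is *rigid* if, for all $J$, $p$ and $U$, every representation with $k\le|J|$ is trivial. It is *additively rigid* if every exact representation with $k\le|J|$ is trivial with $\alpha=1$.

If the $g_i$ are continuous, (3.1) says only that $\sum g_i$ and $F$ rank the points of $U$ alike, since an increasing bijection between intervals is continuous.

We first construct a class of systems. Theorem 3.1 describes all their representations, and Theorem 3.2 shows that they are rigid. Theorems 3.3 and 3.4 pass to dense and typical systems.

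We use two standard facts (see [4]). The common real zeros of polynomials with no common nonconstant factor form a finite union of smooth manifolds of dimension at most $n-2$. Removing such a zero set leaves a connected open set connected.

**Definition 3.3:** Polynomials $u_1,\dots,u_\ell$ are *admissible* if:

(A1) Each is strictly pseudo-concave on $D$.

(A2) No two are constant on a common piece of smooth hypersurface.

(A3) There is a nonzero polynomial $P$, with zero set $Z$, such that the following holds at each $x\notin Z$. The gradients $\nabla u_j(x)$ are pairwise linearly independent. If the $\theta_j$ are bounded and measurable and $\sum\theta_j(u_j)$ is almost everywhere constant near $x$, then each $\theta_j$ is almost everywhere constant near $u_j(x)$.

**Lemma 3.1:** The polynomials
$$u_j=x_1+jx_2-x_2^{(2\ell)^j}\qquad(j\in L) \tag{3.3}$$
satisfy (A3). Any $\ell$ smooth functions on $E^n$ with negative definite Hessians on $D$ can be approximated in $C^2(D)$ by admissible polynomials.

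**Proof:** Put $N=(2\ell)^{\ell+1}$. For arbitrary polynomials $u_j$, let $\mathcal M(x)$ be the matrix with rows indexed by multi-indices $1\le|\beta|\le N$, columns indexed by $(j,m)\in L\times\{1,\dots,N\}$, and entries
$$\partial_y^\beta\big[(u_j(y)-u_j(x))^m/m!\big]\Big|_{y=x}.$$

Suppose $\mathcal M(x)$ has full column rank. The columns with $m=N$ show that the gradients at $x$ are pairwise independent. By the chain rule, $\mathcal M$ maps the vector $(\theta_j^{(m)}(u_j))_{j,m}$ to the vector $(\partial^\beta\sum\theta_j(u_j))_\beta$. This also holds for distributions, since the $u_j$ have no critical points near $x$. If the sum is constant, a smooth left inverse of $\mathcal M$ gives $\theta_j'(u_j)=0$ near $x$. So (A3) holds whenever some maximal minor $P$ of $\mathcal M$ is not identically zero.

For (3.3), a vector in the kernel of $\mathcal M(0)$ gives polynomials $\eta_j(s)=\sum_{m=1}^N\eta_{jm}s^m$ such that $\sum\eta_j(u_j)$ has no terms of degree at most $N$. For $\ell-1\le m\le N$ and $0\le a\le\ell-1$, its coefficient of $x_1^{m-a}x_2^a$ is $\binom ma\sum_j\eta_{jm}j^a$. By Vandermonde's determinant, $\eta_{jm}=0$ for these $m$.

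Hence $\deg\eta_j\le\ell-2$, so $\sum\eta_j(u_j)$ has degree at most $N$ and vanishes identically. A nonzero $\eta_j(u_j)$ has degree in $[(2\ell)^j,(2\ell)^{j+1})$, and these intervals are disjoint. So all $\eta_j$ vanish, and $\mathcal M(0)$ has full column rank.

For the second assertion, approximate by polynomials of degree at most $d$, where $d\ge N$, keeping the Hessians negative definite on $D$. This gives (A1). Some maximal minor of $\mathcal M(0)$ is, as just shown, a nonzero polynomial in the coefficients. So are the pairwise resultants of the degree $d$ homogeneous parts, restricted to the $(x_1,x_2)$-plane. An arbitrarily small perturbation makes all these numbers nonzero. Then (A3) holds. Also $u_j-c$ and $u_{j'}-c'$ have no common factor for $j\neq j'$ and any $c,c'$, which gives (A2). Q.E.D.

**Definition 3.4:** Let $u_1,\dots,u_\ell$ be admissible, and let $\Phi_j$ be smooth with positive derivative near $u_j(D)$. Choose $1\le\lambda_1<\lambda_2<\cdots$ so that the numbers $\varepsilon_m=m!\,\lambda_m^{-2}$ satisfy
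$$\varepsilon_m\le2^{-m}\lambda_{m-1}^{-2}\quad(m\ge2),\qquad\sum_m\varepsilon_m\lambda_m<\min_j\min_{u_j(D)}\Phi_j'. \tag{3.4}$$
The system
$$f_j=\varphi_j(u_j),\qquad\varphi_j(s)=\Phi_j(s)+\sum_{m\equiv j\ (\mathrm{mod}\ \ell)}\varepsilon_m\sin\lambda_ms \tag{3.5}$$
is called a *marked system*.

Every sufficiently fast sequence satisfies (3.4). Each $\varphi_j$ is $C^1$ with $\varphi_j'>0$, so $f_j$ is $C^1$ and strictly quasi-concave. We fix a marked system until the end of the proof of Theorem 3.2.

Let $F=\sum q_jf_j$ with real $q_j$, and let $F_m$ be obtained by deleting all sine terms of index at least $m$. Then $F_m$ is smooth and $F_m\to F$ in $C^1$. For $m\equiv j \pmod \ell$,
$$F=F_m+q_j\varepsilon_m\sin\lambda_mu_j+O(\lambda_m^{-2}),\qquad\nabla^2F_m=O((m-1)!), \tag{3.6}$$
uniformly on $D$. Note that $(m-1)!\,\lambda_m^{-2}=\varepsilon_m/m$ and $m!/\lambda_m\to0$.

**Lemma 3.2:** If $q_j\ne0$ and $u_j$ is nonconstant on a connected smooth submanifold of $\operatorname{Int}D$, then $F$ is nonconstant on it.

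**Proof:** Take a short smooth arc in the submanifold, parametrized by $s=u_j$. For large $m\equiv j$, choose $s$ near its middle with $\sin\lambda_ms=1$. By (3.6), the central second difference of $F$ at $s$ with step $\pi/\lambda_m$ is $-4q_j\varepsilon_m+O(\varepsilon_m/m)\ne0$. Q.E.D.

From now on $F$ is as in Definition 3.1. Off $Z$, another $u_{j'}$ with $j'\in J$ is nonconstant on every piece of a level surface of $u_j$. Lemma 3.2 therefore gives, for each $j\in J$:

(I) On every level surface of $u_j$ in $\operatorname{Int}D\setminus Z$, the points where $\nabla F$ and $\nabla u_j$ are linearly independent are dense.

In particular these points form a dense open subset of $\operatorname{Int}D$.

**Lemma 3.3:** Let $j\in J$, let $\nabla F$ and $\nabla u_j$ be independent on a ball $B\subset D$, and let $\psi$ be continuous and increasing. For $\chi\in C_c^\infty(B)$ put
$$b_\chi(t)=\int_{\{F=t\}}\frac{\chi\,dS}{|\nabla F|},\qquad\Lambda(\chi)=\int b_\chi\,d\psi .$$
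Then, as $m\to\infty$ with $m\equiv j$,
$$\varepsilon_m^{-1}\int\psi(F)\,\chi\sin\lambda_mu_j\,dx\longrightarrow\tfrac12\,p_j\Lambda(\chi).$$

**Proof:** By a partition of unity we may work in a box with smooth coordinates $(s,y_2,\dots,y_n)$, where $s=u_j$ and $\partial F/\partial y_n\ge\kappa>0$. Let $\tilde\chi$ be $\chi$ times the Jacobian factor, and put
$$A_m(t,s)=\int_{\{F_m(s,\cdot)\ge t\}}\tilde\chi\,dy_2\cdots dy_n .$$
For large $m$, the variable limit of integration in $y_n$ is the solution of $F_m=t$. Implicit differentiation shows that $A_m$ has first derivatives $O(1)$ and second derivatives $O((m-1)!)$, uniformly in $(t,s)$. Since $F_m\to F$ in $C^1$, we also have $-\int\partial_tA_m\,ds\to b_\chi(t)$ uniformly.

Dropping the remainder in (3.6) changes $\{F\ge t\}$ within the box by a set of measure $O(\lambda_m^{-2})$. Hence
$$
\begin{aligned}
\int_{\{F\ge t\}}\chi\sin\lambda_mu_j\,dx
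&=\int A_m(t-p_j\varepsilon_m\sin\lambda_ms,\ s)\sin\lambda_ms\,ds+O(\lambda_m^{-2})\\
&=\int A_m\sin\lambda_ms\,ds-p_j\varepsilon_m\int\partial_tA_m\sin^2\lambda_ms\,ds\\
&\qquad+O\big((m-1)!\,\varepsilon_m^2+\lambda_m^{-2}\big).
\end{aligned}
$$
The error term is $o(\varepsilon_m)$. Two integrations by parts show that $\int A_m\sin\lambda_ms\,ds=O(\varepsilon_m/m)$. One integration by parts shows that replacing $\sin^2$ by $1/2$ changes the other integral by $O((m-1)!/\lambda_m)=o(1)$. The whole expression is thus $\varepsilon_m\big(\tfrac12p_jb_\chi(t)+o(1)\big)$, uniformly in $t$.

On the support of $\chi$, the function $\psi(F)$ is a constant plus $\int1_{\{F\ge t\}}\,d\psi(t)$, taken over a compact interval. The constant contributes $O(\lambda_m^{-2})$. Integration in $t$ completes the proof. Q.E.D.

**Theorem 3.1:** Consider any representation (3.1) of a marked system, with any number $k$ of terms. Every ball in $U$ contains a ball on which, for some distinct indices $i(j)$, the function $g_{i(j)}$ follows $u_j$ for every $j\in J$. In particular $k\ge|J|$.

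**Proof:** By (I) and Lemma 2.1, pass to a ball that misses $Z$, on which the $g_i$ are bounded and $\nabla F$ is independent of each $\nabla u_j$, $j\in J$.

Fix $j$. Since $\psi$ is strictly increasing, $\Lambda(\chi)>0$ for every nonzero $\chi\ge0$. Since $\varepsilon_m\lambda_m^2\to\infty$, Lemma 3.3 shows that $\psi(F)$ is quiet for $u_j$ on no sub-ball.

For $i=1,\dots,k$ in turn, try to pass to a sub-ball on which $g_i$ is quiet for $u_j$. This must fail for some $i$. By Lemma 2.4, that $g_i$ follows $u_j$ on a smaller ball. Repeat inside this ball for the remaining indices $j$. No function can follow two of the $u_j$ on one ball, because their gradients are independent. Q.E.D.

**Theorem 3.2:** Every marked system is rigid and additively rigid.

**Proof:** Take a representation with $k\le|J|$. By Theorem 3.1, $k=|J|$.

Let $\Omega$ be the open set of points of $U$ near which (3.2) holds for some data $(\sigma,\alpha,c)$. By Lemma 3.2 the data are unique, and hence locally constant on $\Omega$. We write $\sigma_x$ and $\alpha_x$ for their values at $x$.

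*Step 1: $\Omega$ is dense.* By Theorem 3.1 and its proof, every ball contains a ball $B$, disjoint from $Z$, on which Lemma 3.3 applies for all $j\in J$ and $g_{i(j)}=\theta_j(u_j)$ almost everywhere.

Fix $j$. For $j'\ne j$, the function $\theta_{j'}(u_{j'})$ is quiet for $u_j$. To see this, use $u_j$ and $u_{j'}$ as two local coordinates and integrate by parts twice in the first. If $Y$ is a smooth vector field with compact support in $B$ and $Y\cdot\nabla u_j=0$, then
$$\int\theta_j(u_j)\sin(\lambda u_j)\operatorname{div}Y\,dx=0 .$$
Lemma 3.3 therefore gives $\Lambda(\operatorname{div}Y)=0$.

Every compactly supported smooth field on $B$ is the sum of one orthogonal to $\nabla u_j$ and one orthogonal to $\nabla u_{j'}$. So the positive measure $\Lambda$ has zero gradient, and $\Lambda=\alpha\,dx$ on $B$ with $\alpha>0$. By the coarea formula, $\int b_\chi\,d\psi=\alpha\int b_\chi\,dt$ for all continuous $\chi$ with compact support in $B$. Here $b_\chi$ can be any continuous function supported near a given point of $F(B)$. Hence $\psi(t)=\alpha t+\text{const}$ on $F(B)$.

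Now $\sum_j(\theta_j-\alpha p_j\varphi_j)(u_j)$ is almost everywhere constant. By (A3) and Lemma 2.1(ii), (3.2) holds on a smaller ball.

*Step 2: near any $z\in U\setminus Z$, the bijection $\sigma_x$ is the same for all $x\in\Omega$.* Let $v$ be orthogonal to none of the $\nabla u_j(z)$, and put $J_v=\{j\in J:\nabla u_j(z)\cdot v<0\}$. Choose a ball $B$ about $z$ and an open cone $K$ about $v$ such that each $\nabla u_j(x)\cdot v'$ has constant sign for $x\in B$ and $v'\in K$. Choose $y\in\Omega\cap B$ with $y-z\in K$. Then $y-x\in K$ for all $x$ near $z$.

Let such an $x$ lie in $\Omega$, and let $\sigma_x(i)\in J_v$. On the line from $x$ to $y$, the function $g_i$ is strictly decreasing at $x$. By Lemma 2.1(i) it cannot be strictly increasing at $y$. Hence $\sigma_x^{-1}(J_v)\subset\sigma_y^{-1}(J_v)$. These sets have the same size, so they are equal.

Thus $\sigma_x^{-1}(J_v)$ is independent of $x\in\Omega$ near $z$. The gradients at $z$ are pairwise independent, so finitely many sets $J_v$ separate all the elements of $J$. This proves the claim.

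*Step 3: every $z\in U\setminus Z$ belongs to $\Omega$.* Relabel the terms so that $\sigma_x$ is the identity near $z$. By Step 1, $g_j$ is tangent to $u_j$ near $z$. By Lemma 2.4(ii), $g_j=\theta_j(u_j)$ almost everywhere on a ball $B\subset U\setminus Z$ about $z$. For $x\in\Omega\cap B$ we have
$$\theta_j=\alpha_xp_j\varphi_j+\text{const}\quad\text{almost everywhere near }u_j(x),\qquad j\in J. \tag{3.7}$$

Fix distinct $j,j'\in J$. The map $(u_j,u_{j'})$ is open on $B$. So a smaller ball $B_0$ about $z$ is mapped into an open rectangle contained in the image of $B$. Given $x,y\in\Omega\cap B_0$, density of $\Omega$ provides $w\in\Omega\cap B$ with $u_j(w)$ arbitrarily close to $u_j(x)$ and $u_{j'}(w)$ arbitrarily close to $u_{j'}(y)$. Then (3.7) gives $\alpha_x=\alpha_w=\alpha_y$. Call this common value $\alpha$.

For each $j\in J$ put $\eta_j=\theta_j-\alpha p_j\varphi_j$. Let $T_j$ be the set of points of $u_j(B_0)$ near which $\eta_j$ is not almost everywhere constant. It is relatively closed, and nowhere dense by (3.7).

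Suppose $s\in T_j$. On the surface $\{u_j=s\}\cap B_0$, each other $u_{j'}$ is an open map, so the preimage of $T_{j'}$ is closed and nowhere dense there. By (I) we can choose a point of the surface, outside all these preimages, at which $\nabla F$ and $\nabla u_j$ are independent. Near that point,
$$\psi(F)-\alpha F=\eta_j(u_j)+\text{const}\quad\text{almost everywhere}.$$
Since $F$ and $u_j$ are two members of a $C^1$ coordinate system, Fubini's theorem makes $\eta_j$ almost everywhere constant near $s$. This is a contradiction. So all $T_j$ are empty, and Lemma 2.1(ii) gives $z\in\Omega$.

*Step 4: the data do not change across $Z$.* We may take $P$ square-free. Near a point of $Z\cap U$ where $\nabla P\ne0$, the set $Z$ is a smooth hypersurface $\Gamma$ with two connected sides $N^+$ and $N^-$. By Step 3 the data are constant on each side. Let $h_i^\pm$ be the corresponding right sides of (3.2). Continuity of $\psi(F)$ gives $\sum h_i^+=\sum h_i^-$ on $\Gamma$.

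To compare the data we may pass to any smaller piece of $\Gamma$. So assume that no $u_j$ has a critical point on $\Gamma$, and that each is either constant on $\Gamma$ or has nowhere vanishing tangential gradient. We claim that, with the sides suitably named, $h_i^+(w)\ge h_i^-(w)$ for all $i$ and all $w\in\Gamma$.

Suppose first that some $u_j$ is constant on $\Gamma$. Let $N^+$ be the side on which $u_j$ is larger. By strict quasi-concavity, a short chord of $\Gamma$ from $w$ has its midpoint in $N^+$. Moving its ends slightly, we obtain segments arbitrarily near $w$ with ends in $N^-$ and midpoint in $N^+$. Quasi-concavity of $g_i$ gives the claim in the limit.

Suppose next that no $u_j$ is constant on $\Gamma$. Take a vector at $w$ pointing from $N^+$ into $N^-$, and add a tangential vector so that $h_i^+$ has negative derivative in the resulting direction. Along this line $g_i$ is strictly decreasing just before $w$, and Lemma 2.1(i) gives the claim.

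Since the sums agree, $h_i^+=h_i^-$ on $\Gamma$ for every $i$. By (A2), at most one $u_j$ is constant on $\Gamma$. Lemma 3.2, applied to $h_i^+-h_i^-$, now gives $\sigma^+(i)=\sigma^-(i)$. Applied to an index whose $u_j$ is nonconstant on $\Gamma$, it gives $\alpha^+=\alpha^-$. The constants then agree as well.

The data therefore extend to a locally constant function on $U\setminus\{P=0,\ \nabla P=0\}$, which is connected. So (3.2) holds with one set of data on $U\setminus Z$, and by Lemma 2.1(ii) on all of $U$. For an exact representation $\alpha=1$, since $F$ is nonconstant. Q.E.D.

**Theorem 3.3:** Let $\omega$ be concave and increasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0$. The marked systems whose gradients have modulus of continuity $O(\omega)$ are dense in $Q^\ell$. In particular, rigid systems are dense.

**Proof:** Let $h\in Q$ and $\delta>0$. Put $t_r=\min h+r\delta$ for $0\le r\le R$, where $R$ is the largest index with $t_R\le\max h$. Choose $\rho>0$ such that $|x-y|<\rho$ implies $|h(x)-h(y)|\le\delta$. For $M\ge\max(2,\,2\operatorname{diam}D,\,1/\rho)$, consider the positive convex function
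$$w(x)=M^{-R}+\sum_{r=0}^RM^{-r}\operatorname{dist}(x,\{h\ge t_r\}).$$
If $t_r\le h(x)<t_r+\delta$, then $M^{-r-3}\le w(x)\le M^{1-r}$. The upper bound holds because the terms up to index $r$ vanish. The lower bound comes from the term of index $r+2$, or from $M^{-R}$ if $r+2>R$. Hence $\Phi(-w)$ is within $3\delta$ of $h$, where $\Phi(s)=t_0-\delta\log_M(-s)$ for $s<0$.

Do this for each component of a given system. Mollify each $-w$, subtract a small multiple of $|x|^2$, and apply Lemma 3.1. The system is thereby approximated by $(\Phi_j(u_j))_{j\in L}$ with admissible $u_j$.

Finally choose the $\lambda_m$ so large that (3.4) holds, $\sum\varepsilon_m<\delta$, and $m!/\lambda_m\le2^{-m}\omega(1/\lambda_m)$. Over an interval of length $t$, the derivative of the $m$-th sine term in (3.5) changes by at most
$$2^{-m}\omega(1/\lambda_m)\min(2,\lambda_mt)\le2^{1-m}\omega(t).$$
Summing gives the required modulus. Q.E.D.

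**Theorem 3.4:** For all $n\ge2$ and $\ell\ge2$, the additively rigid systems contain a dense $G_\delta$ subset of $Q^\ell$.

**Proof:** Fix $J$ with $|J|\ge2$ and a positive integer $M$. Fix also an open convex polytope $S$ with rational vertices and $\overline S\subset\operatorname{Int}D$, and a nonempty finite set $T$ of rational points of $S$.

Let $\mathcal E(J,M,S,T)$ consist of the $f\in Q^\ell$ for which there are $p\in[1/M,M]^J$ and quasi-concave $g_1,\dots,g_{|J|}:S\to[-M,M]$ such that $\sum g_i=\sum p_jf_j$ on $S$ and
$$\min_\sigma\max_i\ \operatorname{osc}_T\big(g_i-p_{\sigma(i)}f_{\sigma(i)}\big)\ge1/M .$$
Here $\sigma$ ranges over bijections onto $J$, and $\operatorname{osc}_T$ is the maximum minus the minimum on $T$.

With pointwise convergence for the $g_i$, the pairs $(p,g)$ form a compact space by Tychonoff's theorem. The stated conditions are closed in $(f,p,g)$. So $\mathcal E(J,M,S,T)$ is closed. It contains no marked system by Theorem 3.2, and is therefore nowhere dense by Theorem 3.3. The sets $\{f:f_j\text{ is constant on }S\}$ are likewise closed and nowhere dense. By Baire's theorem, the systems outside these countably many sets form a dense $G_\delta$.

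Let $f$ be such a system, and take an exact representation on $U$ with $k\le|J|$. Add zero terms until there are $|J|$. Any finite set $T$ of rational points of $U$ lies in some $S$ with $\overline S\subset U$, and the $g_i$ are bounded on $S$ by Lemma 2.1. Letting $M\to\infty$, we find a $\sigma$ for which every $g_i-p_{\sigma(i)}f_{\sigma(i)}$ is constant on $T$.

There are finitely many bijections, so one $\sigma$ serves for all rational points of $U$. Lemma 2.1(ii) gives (3.2) with $\alpha=1$. No $f_j$ is constant on $U$, so no zero terms were added. Q.E.D.

## 4. Groupings and Dominance Cones

We now draw two consequences for the methods of [6]. For a marked or typical system, no positively weighted sum of two or more objectives is quasi-concave on any ball. So the only partition available in Theorem 3.1 of [6] is the partition into single objectives.

That theorem certifies a point by showing that it maximizes every group sum. For marked systems, nothing is gained by allowing any finite number of new terms.

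**Theorem 4.1:** Let $f$ be a marked system, let $F$ be as in Definition 3.1, and let $X\subset D$ be convex and solid. Suppose that $F=g_1+\dots+g_k$ on $X$ with quasi-concave $g_i$, and that $\bar x\in X$ maximizes every $g_i$ on $X$. Then $\bar x$ maximizes every $f_j$, $j\in J$, on $X$.

**Proof:** Fix $j\in J$. By Theorem 3.1, for a dense set of $x\in\operatorname{Int}X$, some $g_i$ follows $u_j$ near $x$. If $\nabla u_j(x)\cdot(\bar x-x)<0$, then $g_i(y)<g_i(x)$ for some $y$ between $x$ and $\bar x$. Lemma 2.1(i) then gives $g_i(\bar x)<g_i(x)$, a contradiction.

By continuity, $\nabla u_j(x)\cdot(\bar x-x)\ge0$ on all of $X$. So $u_j$, and with it $f_j$, is nondecreasing along every segment in $X$ ending at $\bar x$. Q.E.D.

In Section 4 of [6], the dominance cone is $W=-V^*$, where $V$ is spanned by chosen normals $a^1,\dots,a^r$. That is,
$$W=\{z\in E^\ell:a^s\cdot z\ge0,\ s=1,\dots,r\}.$$
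Dominance then depends on only $r$ weighted sums. Nevertheless, however small $r$ is, all $\ell$ quasi-concave objectives can be needed.

**Theorem 4.2:** Let $f$ be a marked system, and let $a^1,\dots,a^r$, $r\ge1$, have all entries positive. Suppose that some vector $v$ satisfies $\nabla f_j\cdot v>0$ on $U\subset D$ for all $j$. Let $g_1,\dots,g_k$ be continuous and quasi-concave on $U$, and let $W'\supset E_+^k$ be a polyhedral cone such that
$$f(y)-f(x)\in W\iff g(y)-g(x)\in W'\qquad(x,y\in U). \tag{4.1}$$
Then $k\ge\ell$. If $k=\ell$, every ball in $U$ contains a ball on which the $g_i$ are the $f_j$, up to order, positive factors and additive constants.

**Proof:** Write $y\succeq x$ for the relation (4.1). Put $F^s=a^s\cdot f$ and $G^q=b^q\cdot g$, where the finitely many inequalities $b^q\cdot z\ge0$ define $W'$. All $b^q$ are nonnegative.

For $x,y$ near the center of a given ball, let $\tau_s(x,y)$ be the small solution $\tau$ of $F^s(y+\tau v)=F^s(x)$. These functions are continuous, and $y+\tau v\succeq x$ exactly when $\tau\ge\max_s\tau_s(x,y)$. One of the finitely many closed sets $\{\tau_s=\max_{s'}\tau_{s'}\}$ has interior points. For the corresponding $F=F^s$ we obtain a pair $(x_0,y_0)$ with $F(x_0)=F(y_0)$, near which
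$$y\succeq x\iff F(y)\ge F(x).$$

In this neighborhood, all the inequalities $G^q(y)\ge G^q(x)$ hold on $\Sigma=\{F(x)=F(y)\}$. Move $(x_0,y_0)$ to a point of $\Sigma$ at which the greatest number of them are strict, and let $I$ index the others. Near the new pair the strict inequalities persist, so those in $I$ remain equalities on $\Sigma$.

For $t$ near $F(x_0)$, let $x(t)$ and $y(t)$ be the points with $F=t$ on the lines through $x_0$ and $y_0$ in direction $v$. Put $G=\sum_{q\in I}G^q$ and $\psi(t)=G(y(t))$. Then $\psi$ is continuous and $G=\psi(F)$ near $x_0$.

Let $t<t'$. Since $y(t')\succeq x(t)$, we have $G^q(y(t'))\ge G^q(x(t))=G^q(y(t))$ for all $q\in I$. Since $y(t)\succeq x(t')$ fails, some $q\in I$ has $G^q(y(t))<G^q(x(t'))=G^q(y(t'))$. So $\psi$ is strictly increasing.

As $G$ is a nonnegative combination of the $g_i$, we have a representation with $J=L$ on a ball about $x_0$. Theorem 3.2 gives both assertions. Q.E.D.

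## 5. An Illustrative Example

Let $D=[0,1]\times[0,\tfrac12]$, let $\ell\ge2$, and take the concave polynomials
$$u_j=x_1+jx_2-x_2^{(2\ell)^j}.$$
They satisfy (A1), being $x_1$ plus a strictly concave function of $x_2$. They satisfy (A2), since their level curves are graphs over $x_2$ and their differences are nonconstant polynomials in $x_2$. Lemma 3.1 gives (A3).

With $\Phi_j(s)=s$ and $\lambda_m=2^{4^m}$, condition (3.4) holds, and
$$f_j=u_j+\sum_{m\equiv j\ (\mathrm{mod}\ \ell)}\frac{m!}{\lambda_m^2}\sin\lambda_mu_j$$
is a marked system. Each $f_j$ is strictly quasi-concave and strictly increasing in both variables on $D$. Its gradient is Hölder continuous with every exponent below one.

Here $0.9<\varphi_j'<1.1$, and $u$ and $f$ have the same Pareto-optimal solutions on every constraint set. Yet $\sum u_j$ is a single concave function, while $\sum f_j$ requires $\ell$ quasi-concave terms on every ball in $D$ and determines them up to order and constants.

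Next take the constraint set $X=\{x\in D:x_1+\tfrac32x_2\le\tfrac34\}$ and the point $\bar x=(\tfrac34,0)$. The feasible directions at $\bar x$ are spanned by $(-1,0)$ and $(-\tfrac32,1)$. In both directions the derivative of $u_1$ is at most $-\tfrac12$ throughout $X$. Let $p_1=1$, and let the other weights be positive and sufficiently small. Then $F$ decreases strictly along every feasible ray from $\bar x$, so $\bar x$ is its unique maximizer.

However, $u_2(0,\tfrac12)>u_2(\bar x)$. By Theorem 4.1, $F$ has no splitting into finitely many quasi-concave terms that are all maximized at $\bar x$.

## 6. Concluding Remarks

The restrictions on dimension and smoothness are needed. If $n=1$, two continuous quasi-concave functions are both monotone on some interval. There either their sum is monotone, or $f_1+f_2=2f_1+(f_2-f_1)$ is a second decomposition.

If $F$ has a Lipschitz gradient with constant $M$ on a ball, translate the ball into the nonnegative orthant. The familiar identity $F=(F-\tfrac M2|x|^2)+\sum_i\tfrac M2x_i^2$ then has $n+1$ quasi-concave terms. So for $\ell\ge n+2$ no system with Lipschitz gradients is rigid.

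Two questions remain open here. Rigidity under increasing transformations has been proved for a dense class, and we do not know whether it also holds on a residual set. In Theorem 4.2 the competing cone is polyhedral and the identification of the objectives is local, and we do not know whether either restriction can be removed.
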